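# Adding a Belief-Independent Worst-Case Model to an Ambiguous POMDP: The Exact Minimax Loss

Claude

*Autonomous unpublished manuscript*

Ambiguous partially observable Markov decision processes (APOMDPs) evaluate treatments against a "cloud" of models. Standard solution methods apply when one model is the worst at every belief. For clouds with no such member, Boloori, Saghafian, Chakkera, and Cook suggest adding one as an approximation. We determine the exact worst-case error of the best possible added model. Suppose that rewards are nonnegative, total future reward is at most one, and there is an absorbing death state with zero reward. Suppose also that the cloud has $K$ models, which are within distance $\eta$ of one another and differ in at most $\tau$ periods. At conservatism level $\lambda$, the minimax loss is

$$1-\bigl(1-\lambda\min\{1,(K-1)\eta\}\bigr)^{\tau}.$$

The lower bound uses large state spaces, and holds even if the added model is tailored to the rewards. By comparison, keeping one model and discarding the rest changes the value by at most $\tau\eta$. We also prove a sharp union bound for the Blackwell order: tests with error probabilities at most $\delta_1,\dots,\delta_K$ have a common garbling with error probability at most $\sum_k\delta_k$.

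*Key words:* ambiguous POMDP; cloud of models; belief-independent worst case; Blackwell order; lower bound

## 1. Introduction

After a kidney transplant, a physician must weigh organ rejection against drug-induced diabetes, using noisy tests and imprecise risk estimates. Boloori et al. (2018) model this problem as an APOMDP (Saghafian 2018). In each period, the decision maker (DM) puts weight $\lambda$ on the worst model in a cloud and weight $1-\lambda$ on the best.

Their solution method assumes that the cloud has a *belief-independent worst-case* (BIWC) member, which makes the value function piecewise-linear and convex. They recognize that this assumption is restrictive. In their §4, they propose enlarging other clouds to include such a member, stating that this "can provide a close approximation." No error bound is given. We ask for the best bound that could be proved. Three issues make the question nontrivial.

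**Small Clouds.** If all models are within $\eta$ of one another, the value function is already within $O(\eta)$ per period of a convex function. Hence, nonconvexity alone cannot force a large loss.

**Tailored Models.** The added model need only be worst for the rewards at hand. It may use entirely different transitions and observations, so it need not be less informative than the others in Blackwell's sense.

**Repeated Ambiguity.** The added model alters the continuation values against which it is itself compared. Losses in different periods could therefore overlap rather than accumulate.

Our contributions are as follows.

1. We find the exact minimax loss from adding one model, for every cloud size, diameter, conservatism level, and number of ambiguous periods (Theorem 1). A simple construction is minimax optimal: keep the probability on which all models agree, and send the rest to death.
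2. At $\lambda=1$, a cloud of $K$ models with diameter $1/(K-1)$ can lose almost all of its value in one transition. This happens even though one policy earns the full reward with certainty under every original model (Corollary 1).
3. If the added model may not introduce deaths, the loss need not vanish as the diameter tends to zero, even with two models and three living states (Proposition 2).
4. When only the tests are ambiguous and their error probabilities sum to less than one, we construct a BIWC model with unchanged transitions. Its accuracy guarantee is sharp (Theorem 2).

We review related work in §2 and define the problem in §3. We state the results in §4, illustrate them in §5, and conclude in §6. Appendix A contains the proofs.

## 2. Related Studies

Three streams of work are relevant.

**Studies on Ambiguous and Robust POMDPs.** Saghafian (2018) introduces APOMDPs and the BIWC condition, and relates that condition to informativeness. Boloori et al. (2018) use it to compute medication policies. Osogami (2015) and Nakao et al. (2021) obtain convex value functions under max-min criteria from the structure of the uncertainty set. Bovy et al. (2024) give game semantics for robust POMDPs, and Kraske et al. (2026) study how much observation error a given policy tolerates. We know of no earlier bound on the loss from adding a BIWC member.

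**Studies on Common Garblings.** The order of Blackwell (1953) is not a lattice (Bertschinger and Rauh 2014), and the information retained by the best common garbling can be discontinuous (Kolchinsky 2022, Rauh et al. 2023). These are the closest negative results. They concern garblings, which are worse for *every* decision problem, so they do not constrain a model tailored to one reward function. Proposition 2 uses the matrices of Example 5 in Rauh et al. (2023) and extends that example to tailored models without deaths. Allowing deaths removes this discontinuity, and Theorem 1 requires a different obstruction.

**Studies That Supply Our Tools.** Taking entrywise minima is the classical minorization device from coupling, and Proposition 1 is a standard simulation argument (cf. Kearns and Singh 2002). Our main lower bound builds on the behavior of maximum loads when balls are thrown into bins (Raab and Steger 1998). Theorem 2 uses the generating function of words without equal adjacent letters (Flajolet and Sedgewick 2009). Its converse sums likelihood-ratio constraints over a graph, as in the differential privacy bounds of Alvim et al. (2011).

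## 3. The Extension Problem

### 3.1. The Elements of the APOMDP

All sets are finite. Beliefs are row vectors, $e_s$ is the unit vector at $s$, $\mathbf 1_B$ is the indicator vector of $B$, and $|y|=\sum_s y_s$ for $y\ge0$.

**Periods and states.** Decisions are made in periods $n=1,\dots,N$. The states include death, $\Delta$, which is absorbing and has its own observation.

**Rewards.** Rewards satisfy $r_n(s,a)\ge0$ and $r_n(\Delta,a)=0$. We normalize future rewards by

$$\sum_{n=2}^N\max_{s,a}r_n(s,a)\le1.$$

Discounting can be included in $r_n$. A lump-sum terminal reward is the case in which $r_N$ does not depend on the action.

**Cloud.** Each model $m\in\mathcal M=\{1,\dots,K\}$ specifies a transition matrix $P_m^a$ and an observation matrix $Q_m^a$ for each action. These may depend on the period, which we omit from the notation. Put

$$T_m^{a,o}(s,s')=P_m^a(s,s')\,Q_m^a(s',o).$$

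A period is *ambiguous* if two models differ in it.

**Diameter.** Let $\eta_P$ be the largest total variation distance between corresponding transition rows of two models, over all periods and actions. Define $\eta_Q$ likewise for observations. The *diameter* is $\eta_P+\eta_Q$.

**Value function.** For nonnegative vectors $y$, let $V_N(y)=\max_a y\,r_N(\cdot,a)$ and

$$V_n(y)=\max_a\Bigl\{y\,r_n(\cdot,a)+\lambda\min_m H_n(y,a,m)+(1-\lambda)\max_m H_n(y,a,m)\Bigr\},\tag{1}$$

where

$$H_n(y,a,m)=\sum_o V_{n+1}(yT_m^{a,o}).$$

These functions are positively homogeneous. On beliefs, (1) is therefore the usual APOMDP recursion with Bayesian updating.

### 3.2. Extensions and Their Loss

Add a model, labeled $0$, with the same states, actions, and rewards. It may use additional observations and may be chosen with knowledge of the rewards and $\lambda$. Write $V_n^+$ and $H_n^+$ for the functions in (1) under the enlarged cloud.

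**Definition 1 (BIWC Extension).** The enlarged cloud is a *BIWC extension* if

$$H_n^+(y,a,0)\le H_n^+(y,a,m)\qquad\text{for all }n<N,\ y\ge0,\ a,\ m\in\mathcal M.\tag{2}$$

Its *loss* is the maximum of $V_1(b)-V_1^+(b)$ over beliefs $b$.

By Lemma 1 in Appendix A, $V_1^+\le V_1$, so the loss equals the uniform approximation error. Define the minimax loss

$$\Pi(K,\eta,\lambda,\tau)=\sup_{\text{instances}}\ \inf_{\text{BIWC extensions}}\ \text{loss},$$

where instances have at most $K$ models, diameter at most $\eta$, and at most $\tau$ ambiguous periods. Throughout,

$$\theta=\min\{1,(K-1)\eta\}.$$

## 4. Structural Results

**The Minimax Loss.** Our main result determines $\Pi$.

**Theorem 1 (Exact Loss).** *For all $K\ge2$, $\eta>0$, $\lambda\in[0,1]$, and $\tau\ge1$,*

$$\Pi(K,\eta,\lambda,\tau)=1-(1-\lambda\theta)^\tau.$$

*More precisely:*

*(i) Every instance in the class has a BIWC extension with loss at most $1-(1-\lambda\theta)^\tau$. The added model depends on neither the rewards nor $\lambda$.*

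*(ii) For every $\varepsilon\in(0,1)$, the class contains an instance with $N=2\tau$ and a set $X$ of initial states with the following properties. From each known initial state $x\in X$, one policy earns reward $1$ with certainty under every model, and $V_1(e_x)=1$. Nevertheless, for every $\lambda$, every BIWC extension satisfies*

$$\frac1{|X|}\sum_{x\in X}V_1^+(e_x)\le(1-\lambda\theta)^\tau+\varepsilon.$$

*For fixed $\tau$ and $\varepsilon$, the instance has size polynomial in $K$.*

To understand part (ii), think of a transition as a rule that assigns each patient type one of $p$ correct treatments. A belief is valuable when many of its types need the same treatment. The cloud contains $K$ special rules, and model $k$ omits rule $k$.

An added model that resembles rule $k$ beats model $k$ at some belief, which (2) forbids. An added model that resembles none of these rules creates coincidences among types that all $K$ rules keep apart. These coincidences are also valuable. To remain worst at every belief, the added model must give up value even for patients whose type is known.

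**Consequences for Decisions.** The loss can change the recommended action.

**Corollary 1 (Almost Total Loss).** *Let $\lambda=1$, $K\ge2$, and $0<\varepsilon<1/2$. There is an instance with $N=2$, $K$ models, and diameter $1/(K-1)$ with the following property. For every enlargement that has a BIWC member, however many models are added, there is an initial state at which the recommended action earns $2\varepsilon$. At that state, another policy earns $1$ with certainty under every original model.*

The bounds also cover matrices that do not vary over time.

**Corollary 2 (Period-Independent Matrices).** *Among instances with horizon $N\ge2$ and period-independent transition and observation matrices, the minimax loss lies between*

$$1-(1-\lambda\theta)^{\lfloor N/2\rfloor}\qquad\text{and}\qquad1-(1-\lambda\theta)^{N-1}.$$

**Comparison with a Single Model.** Another way to obtain a convex value function is to solve the POMDP of one model $m$. Call its value $V_n^m$.

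**Proposition 1 (Ignoring Ambiguity).** *With diameter at most $\eta$ and at most $\tau$ ambiguous periods, $|V_1(b)-V_1^m(b)|\le\tau\eta$ for every belief $b$ and every $m\in\mathcal M$.*

For small $\eta$, the minimax loss in Theorem 1 is approximately $\lambda(K-1)\tau\eta$. Thus, the best BIWC extension can be about $\lambda(K-1)$ times less accurate than discarding the cloud.

**Extensions Without Added Deaths.** The construction in Theorem 1(i) raises mortality. In general, this cannot be avoided.

**Proposition 2 (Added Deaths Can Be Necessary).** *For every $\eta\in(0,1]$, there is an instance with $N=2$, three living states, two models, and diameter $\eta$, in which no living patient dies. Every BIWC extension that preserves this last property has loss at least $\lambda(1-\eta)/2$.*

Accurate tests offer a way around this obstruction. A *test* is a stochastic matrix from living states to observations, and a *garbling* of $Q$ is a product $QW$ with $W$ stochastic. The best probability of identifying the state under prior $b$ is

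$$\operatorname{acc}(b,Q)=\sum_o\max_s b_sQ(s,o).$$

**Theorem 2 (Union Bound for Common Garblings).** *Let $\delta_1,\dots,\delta_K\ge0$ and $\delta=\sum_k\delta_k$.*

*(i) Suppose that $\delta<1$ and that $Q_1,\dots,Q_K$ are square tests with $Q_k(s,s)\ge1-\delta_k$ for all $s$. They have a common garbling $Q_0$ with $Q_0(s,s)\ge1-\delta$ for all $s$.*

*If the models share their transitions and their tests satisfy this hypothesis for every action in every ambiguous period, then using $Q_0$ gives a BIWC extension. It has unchanged transitions and loss at most $\tau\lambda\delta$.*

*(ii) For any $\delta_1,\dots,\delta_K\in(0,1/2]$ and $\varepsilon>0$, there are square tests with $Q_k(s,s)=1-\delta_k$ and the following property. If $\operatorname{acc}(b,Q_0)\le\operatorname{acc}(b,Q_k)$ for all $b$ and $k$, then*

$$\operatorname{acc}(\mathrm{uniform},Q_0)\le\max\{1-\delta,0\}+\varepsilon.$$

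Garbling cannot increase accuracy, so part (ii) applies to every common garbling. It also covers tests that are worse only for the task of identifying the state.

## 5. Numerical Illustration

Table 1 evaluates Corollary 2 and Proposition 1. The entries are bounds on worst cases over instances, not estimates from clinical data.

**Table 1.** Bounds for period-independent matrices with $N=12$, $\lambda=0.5$, and $\eta=0.01$.

| Models $K$ | Minimax loss, lower bound | Minimax loss, upper bound | Single-model error, upper bound |
|---|---|---|---|
| 3 | 0.059 | 0.105 | 0.11 |
| 11 | 0.265 | 0.431 | 0.11 |
| 31 | 0.623 | 0.833 | 0.11 |
| 101 | 0.984 | 1.000 | 0.11 |

**Observation 1 (A Small Radius Is Not Enough).** Boloori et al. (2018) build their cloud within a Kullback–Leibler ball. In the instance of Corollary 1, each transition row has divergence at most $\log_2\frac K{K-1}$ from the average of the corresponding rows. Almost total loss can therefore occur within a ball of any positive radius.

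**Observation 2 (Accurate Tests Are Not Enough).** Any three tests that are 90% accurate in every state have a common garbling that is at least 70% accurate. For ten such tests, no positive accuracy can be guaranteed independently of the number of states.

## 6. Conclusion

The worst-case cost of adding a BIWC member is governed by $(K-1)\eta$, rather than by the diameter $\eta$ alone. The approximation suggested by Boloori et al. (2018) is justified when $\lambda(K-1)\tau\eta$ is small and the added model may raise mortality. No choice of added model improves the guarantee in Theorem 1(i).

Our analysis has three limitations. (1) The main lower bound uses many states and actions. It does not show that the clinical results of Boloori et al. (2018), which use three models, are inaccurate. (2) For period-independent matrices, the exponents in our bounds differ by a factor of about two. (3) For $\lambda<1$, we analyze one added model. Further, optimistic models might offset part of the loss.

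Future work could address these gaps and determine the minimax loss for a fixed number of states or under monotone rewards.

## Appendix A. Proofs

### A.1. The Upper Bounds

**Lemma 1 (Basic Properties).** *For any cloud, $V_n$ is coordinatewise nondecreasing and $V_n(e_\Delta)=0$. For $n\ge2$ and $y,z\ge0$,*

$$V_n(y+z)\le V_n(y)+|z|.\tag{3}$$

*Every BIWC extension satisfies $0\le V_n^+\le V_n$.*

*Proof.* Monotonicity and the value at death follow by backward induction from (1). Since $\sum_o|zT_m^{a,o}|=|z|$, the same induction gives

$$V_n(y+z)\le V_n(y)+|z|\sum_{i\ge n}\max_{s,a}r_i(s,a),$$

which implies (3). Under (2), adding model $0$ does not raise either the minimum or the maximum over models. Another induction gives $V_n^+\le V_n$. ∎

*Proof of Theorem 1(i).* Fix a period and an action, and define

$$\underline P(s,s')=\min_mP_m(s,s'),\qquad\underline Q(s',o)=\min_mQ_m(s',o),\qquad c(s')=\sum_o\underline Q(s',o).$$

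For living $s'$, put

$$P_0(s,s')=\underline P(s,s')c(s'),\qquad Q_0(s',o)=\underline Q(s',o)/c(s').$$

If $c(s')=0$, use the row $Q_1(s',\cdot)$ instead. Assign all remaining transition probability to death.

For every observation other than death, $T_0^o\le T_m^o$ entrywise. The death branch is worth zero, so monotonicity of $V_{n+1}^+$ proves (2).

Each row of $\underline P$ has sum at least $1-(K-1)\eta_P$, because

$$P_1(s,s')-\underline P(s,s')\le\sum_{m=2}^K\bigl(P_1(s,s')-P_m(s,s')\bigr)_+.$$

The corresponding bound holds for $\underline Q$. Let $T_*^o(s,s')=\underline P(s,s')\underline Q(s',o)$. For any belief $b$, it follows that $w=\sum_o|bT_*^o|\ge1-\theta$. Moreover, $T_*^o\le T_m^o$ for all $o$, and $T_*^o=T_0^o$ for every observation other than death.

Let $E_n=\max_b\bigl(V_n(b)-V_n^+(b)\bigr)$. Then $E_N=0$ and $0\le E_{n+1}\le1$. By (3),

$$\begin{aligned}H_n(b,a,m)&\le\sum_oV_{n+1}(bT_*^o)+1-w\\&\le H_n^+(b,a,0)+wE_{n+1}+1-w\\&\le H_n^+(b,a,0)+E_{n+1}+\theta(1-E_{n+1}).\end{aligned}$$

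Use this bound for the minimum in (1), and use $H_n\le H_n^++E_{n+1}$ for the maximum. We obtain

$$1-E_n\ge(1-\lambda\theta)(1-E_{n+1}).$$

In an unambiguous period, $w=1$, so $E_n\le E_{n+1}$. Iterating proves the claim. ∎

*Proof of Proposition 1.* Lemma 1, applied to the single model $m$, gives

$$V_{n+1}^m(y')\le V_{n+1}^m(y)+|(y'-y)_+|.$$

Under two models, the joint laws of the next state and observation are within total variation distance $\eta$. Hence

$$\Bigl|\sum_oV_{n+1}^m(bT_k^{a,o})-\sum_oV_{n+1}^m(bT_m^{a,o})\Bigr|\le\eta,$$

and this difference is zero in unambiguous periods. The operations in (1) are nonexpansive in the supremum norm, so backward induction proves the result. ∎

### A.2. A Load Inequality

Let $p>K$ be prime and $X=\mathbb F_p^2$. For $j=0,\dots,K$, define $f_j(u,v)=u+jv$. Call each level set of $f_j$ a *line of direction $j$*. Every line has $p$ points, and two lines of different directions meet in exactly one point.

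For $B\subseteq X$, let $F_j(B)$ be the largest number of points of $B$ on a line of direction $j$. Given weights $t:X\to[0,\infty)$ and a coloring $h:X\to\mathbb F_p$, define the *load*

$$G(B)=\max_{c\in\mathbb F_p}\ \sum_{x\in B:\,h(x)=c}t(x).$$

Let $\bar t$ be the average of $t$ over $X$. Let $\ell$ be uniformly distributed among the $Kp$ lines of directions $1,\dots,K$.

**Lemma 2 (Unavoidable Load).** *For each integer $L\ge4$, there is a constant $C_L$ such that, for every $K\ge2$ and every prime $p\ge(C_LK^2)^L$, some random nonempty set $A\subseteq X$ satisfies:*

*(a) $F_j(A)=1$ for $j=1,\dots,K$;*

*(b) $\mathbb E F_0(A)\le L+1$;*

*(c) $\mathbb E G(A)+\mathbb E G(\ell)\ge(L-2)\bar t$ for every $t$ and $h$.*

*Proof.* Put $\nu=\lfloor p^{1-1/L}\rfloor$. Take $C_L$ large enough that $\nu\ge4L^2$ and $\nu K\le p/2$. We will increase $C_L$ twice more below.

Choose $x_1,\dots,x_\nu$ successively. Each point is uniform among the points that share no line of directions $1,\dots,K$ with an earlier point. Let $A=\{x_1,\dots,x_\nu\}$. This gives (a).

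At least half of $X$ is available at every step, so each point has conditional probability at most $2/p^2$. The procedure is invariant under translations of $X$, so each $x_i$ is marginally uniform.

For (b), a union bound gives, for each integer $u>L$,

$$\Pr\{F_0(A)\ge u\}\le p\binom\nu u(2/p)^u\le2^u/u!.$$

Since $\sum_{u\ge5}2^u/u!<1$, summing these tail probabilities proves (b).

For (c), the case $\bar t=0$ is trivial, so scale to $\bar t=1$. We may assume that $\mathbb EG(\ell)<L$, and we will show that $\mathbb EG(A)\ge L-2$. Write $\mu$ for the uniform measure on $X$.

*Step 1: Large weights.* Let $R=8L^2$. Every $U\subseteq\{t>R\}$ has $\mu(U)\le1/R$. Apply Bonferroni's inequality to the first $r=4L^2$ points:

$$\Pr\{A\cap U\ne\emptyset\}\ge r\mu(U)-r(r-1)\mu(U)^2\ge2L^2\mu(U).$$

Take $U=\{t>\max(u,R)\}$ and integrate over $u>0$. Since $G(A)\ge\max_{x\in A}t(x)$,

$$\mathbb EG(A)\ge2L^2\int_{\{t>R\}}t\,d\mu.$$

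If the integral is at least $1/(2L)$, we are done. Otherwise, the set $B_0=\{1-1/L\le t\le R\}$ satisfies $\int_{B_0}t\,d\mu\ge1/(2L)$. Consequently,

$$\mu(B_0)\ge\varphi:=\frac1{16L^3}.$$

*Step 2: Heavy lines.* Call a line of directions $1,\dots,K$ *heavy* if its load exceeds $2KL/\varphi$. By Markov's inequality, at most $\varphi p/2$ lines are heavy. Remove their points from $B_0$. At least $\varphi p^2/2$ points remain. Let $B_c$ be the set of remaining points of color $c$.

Each remaining point has weight at least $1/2$. Thus, $B_c$ meets every line of directions $1,\dots,K$ in at most

$$\kappa:=4KL/\varphi$$

points. In particular, $|B_c|\le\kappa p$.

Call $c$ *large* if $|B_c|\ge\varphi p/4$. The other colors account for at most $\varphi p^2/4$ points. The number $g$ of large colors therefore satisfies

$$g\ge\frac{\varphi p}{4\kappa}.$$

*Step 3: Coincidences.* At any step, earlier choices exclude at most $\nu K\kappa$ points of $B_c$. For sufficiently large $C_L$, this is at most $\varphi p/8$. For each large color $c$, the next point therefore belongs to $B_c$ with conditional probability at least $\alpha:=\varphi/(8p)$.

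When the point belongs to such a $B_c$, give it mark $c$ with probability $\alpha$ divided by that conditional probability. Regardless of the history, each large color is then marked with probability exactly $\alpha$. The mark counts, together with the number of unmarked points, are multinomial.

Let $\pi$ be the probability that a given large color receives at least $L-1$ marks. Since $\nu\alpha\le1/2$,

$$\pi\ge\binom\nu{L-1}\alpha^{L-1}(1-\alpha)^\nu\ge\frac12\Bigl(\frac\varphi{16L}\Bigr)^{L-1}p^{-1+1/L}.$$

Hence $g\pi\ge c_Lp^{1/L}/K$ for a constant $c_L>0$. For sufficiently large $C_L$, this gives $g\pi\ge2\ln L$.

Mallows (1968) proves that multinomial counts $Z_c$ satisfy

$$\Pr\{Z_c\le z_c\text{ for all }c\}\le\prod_c\Pr\{Z_c\le z_c\}.$$

Thus, with probability at least $1-e^{-g\pi}\ge1-L^{-2}$, the set $A$ contains $L-1$ points of one color, each of weight at least $1-1/L$. It follows that

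$$\mathbb EG(A)\ge(1-L^{-2})(L-1)(1-1/L)\ge L-2.\qquad∎$$

### A.3. The Lower Bound

*Proof of Theorem 1(ii).* Set $\sigma=\varepsilon/(2\tau)$ and $L=2+\lceil6/\sigma^2\rceil$. Let $p$ be the smallest prime allowed by Lemma 2. By Bertrand's postulate, $p$ is polynomial in $K$ for fixed $\tau$ and $\varepsilon$.

*Step 1: The instance.* The living states are $X$ and $Y=X\times\{0,\dots,K\}$. Entering $x\in X$ produces observation $x$. Entering $(x,j)\in Y$ produces observation $j$. The actions are *wait* and the *guesses* $(x,c)\in X\times\mathbb F_p$.

For model $k$, define

$$w_k(0)=1-\theta,\qquad w_k(k)=0,\qquad w_k(j)=\frac\theta{K-1}\quad(j\notin\{0,k\}).$$

The transitions are as follows.

- Waiting at $x\in X$ leads to $(x,j)$ with probability $w_k(j)$ in odd periods. In even periods, every model uses $w_1$.
- At $(x,j)\in Y$, the guess $(x,f_j(x))$ leads to a uniformly random state in $X$.
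- Every other state-action pair leads to death.

Rewards are paid only on $Y$ in even periods. At $(x,j)$, a guess $(x',c)$ pays $\sigma$ if $c=f_j(x)$. In period $N=2\tau$, it pays an additional $1-\tau\sigma$ if both $x'=x$ and $c=f_j(x)$.

The maximum total reward is one. The diameter is $\theta/(K-1)\le\eta$, and there are $\tau$ ambiguous periods. A DM who knows $x$ can wait, observe $j$, guess $(x,f_j(x))$, and repeat. This earns one under every model, and backward induction in (1) gives $V_1(e_x)=1$.

*Step 2: Values in even periods.* Fix any BIWC extension. Define

$$v_i=\frac1{p^2}\sum_{x\in X}V_{2i-1}^+(e_x)\quad(1\le i\le\tau),\qquad v_{\tau+1}=1-\tau\sigma.$$

By Lemma 1, $v_{i+1}\le1-i\sigma$. For $y\ge0$, put

$$C(y)=\max_c\sum_{(x,j):\,f_j(x)=c}y(x,j),\qquad D(y)=\max_{x,c}\sum_{j:\,f_j(x)=c}y(x,j).$$

Then $D\le C$. We claim that

$$\sigma C(y)\le V_{2i}^+(y)\le\sigma C(y)+v_{i+1}D(y).\tag{4}$$

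The lower bound follows from the immediate reward. For $i=\tau$, so does the upper bound.

Suppose that $i<\tau$. Under the original models, surviving patients alternate between $X$ and $Y$. Vectors supported on $Y$ in an odd period therefore have $V=0$, and hence $V^+=0$. It follows that, under every original model, waiting in period $2i$ has continuation value zero, while the guess $(x,c)$ has continuation value

$$v_{i+1}\sum_{j:\,f_j(x)=c}y(x,j).$$

By (2), model $0$ gives no more. This proves (4).

*Step 3: Constraints on the added model.* Fix period $2i-1$. For $y$ supported on $X$, write $H^+(y,m)$ for the continuation value of waiting, and define

$$\Phi(y)=\sum_oC\bigl(yT_0^{\mathrm{wait},o}\bigr).$$

By (4),

$$\sigma\Phi(y)\le H^+(y,0)\le(\sigma+v_{i+1})\Phi(y).\tag{5}$$

For nonempty $B\subseteq X$ and an original model $k$, observation $j$ transforms $\mathbf 1_B$ into $w_k(j)\mathbf 1_{B\times\{j\}}$. This vector has $C=w_k(j)F_j(B)$ and $D=w_k(j)$. Thus, (2), (4), and (5) give

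$$\sigma\Phi(\mathbf 1_B)\le H^+(\mathbf 1_B,k)\le\sigma\sum_{j=0}^Kw_k(j)F_j(B)+v_{i+1}.\tag{6}$$

For a line of direction $k\ge1$, use model $k$ in (6). That line has $F_j=1$ for all $j\ne k$, and $w_k(k)=0$. Hence

$$\mathbb E\Phi(\mathbf 1_\ell)\le1+1/\sigma.\tag{7}$$

For the set $A$ in Lemma 2, use any original model. Parts (a) and (b) give

$$\mathbb E\Phi(\mathbf 1_A)\le(1-\theta)(L+1)+\theta+1/\sigma.\tag{8}$$

*Step 4: Applying the load inequality.* By its definition, $\Phi$ has the form

$$\Phi(y)=\sum_o\max_{c\in\mathbb F_p}\sum_{x\in X}y_x\,\gamma_o(x,c),\qquad\gamma_o\ge0.$$

For each $o$, set $t_o(x)=\max_c\gamma_o(x,c)$, and let $h_o(x)$ attain this maximum. Let $G_o$ be the resulting load. Then

$$\Phi(e_x)=\sum_ot_o(x),\qquad\Phi(\mathbf 1_B)\ge\sum_oG_o(B).$$

Sum Lemma 2(c) over $o$, and use (7) and (8):

$$\frac1{p^2}\sum_x\Phi(e_x)\le\frac{(1-\theta)L+2+2/\sigma}{L-2}\le1-\theta+\frac{4+2/\sigma}{L-2}\le1-\theta+\sigma.\tag{9}$$

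*Step 5: Accumulation.* At $e_x$, every guess has value zero, including under model $0$ by (2). For waiting, (6) gives $H^+(e_x,k)\le\sigma+v_{i+1}$ for every original model. Combining this with (5) and (9),

$$v_i\le(\sigma+v_{i+1})\bigl[\lambda(1-\theta+\sigma)+1-\lambda\bigr]\le(1-\lambda\theta)v_{i+1}+2\sigma.$$

The last step uses $\sigma+v_{i+1}\le1$. Iteration yields

$$v_1\le(1-\lambda\theta)^\tau+2\tau\sigma=(1-\lambda\theta)^\tau+\varepsilon.$$

Letting $\varepsilon\downarrow0$ and using part (i) establishes the formula for $\Pi$. ∎

*Proof of Corollary 1.* Take $\tau=1$ and $\theta=1$ above. Add an action *stop*, which pays $2\varepsilon$ in living states in period 1, pays nothing in period 2, and leads to $\Delta$.

Given any enlargement with a BIWC member for each action, assemble those members into model $0$. At $\lambda=1$, no other added model affects the value. The function $V_2$ is unchanged, so Steps 3–5 show that waiting is worth at most $\varepsilon$ at some $e_x$. Guesses are worth zero there. The extension therefore recommends stopping, while the policy in Step 1 earns one. ∎

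*Proof of Corollary 2.* The upper bound follows from Theorem 1(i) with $\tau=N-1$. For the lower bound, take $\tau=\lfloor N/2\rfloor$, and let model $k$ use $w_k$ in every period. If $N$ is odd, append a period with zero rewards. The weights used in even periods do not enter Steps 2–5, because waiting in those periods has continuation value zero. The same proof applies. ∎

### A.4. Extensions Without Added Deaths

*Proof of Proposition 2.* There are two actions. Under both, the transition matrix on the living states is the identity, and the tests are

$$Q_m=\begin{pmatrix}1&0\\d_m&1-d_m\\0&1\end{pmatrix},\qquad d_1=0,\quad d_2=\eta.$$

Period 1 has no reward. In period 2, one action pays one in state 2, and the other pays one in states 1 and 3. All other rewards are zero. On vectors supported on living states,

$$V_2(y)=\tfrac12(y_1+y_2+y_3)+\tfrac12|y_1-y_2+y_3|.$$

Consider the beliefs $b(u)=\bigl(u/2,\ 1/2,\ (1-u)/2\bigr)$ for $u\in[0,1]$. Direct calculation gives

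$$H_1(b(u),a,m)=\tfrac12+\tfrac12|u-d_m|.$$

For any added model without deaths,

$$H_1^+(b(u),a,0)=\tfrac12+\sum_o|\xi_o(u)|$$

for some affine functions $\xi_o$. Condition (2) forces each $\xi_o$ to vanish at both $0$ and $\eta$, so it vanishes identically. At $b(1)$, we have $V_1=1-\lambda\eta/2$ and $V_1^+=1-\lambda/2$. ∎

*Proof of Theorem 2.* Call a word in the letters $1,\dots,K$ *reduced* if adjacent letters differ. The empty word is included. Put $\rho_k=\delta_k/(1-\delta_k)$, and let $\rho_w$ be the product of these numbers along the word $w$.

Let $z_d$ be the sum of $\rho_w$ over reduced words of length at most $d$, and let $z_{d,k}$ be the contribution of those beginning with $k$. Then

$$z_{d,k}\le\rho_k(z_d-z_{d,k}),$$

so $z_{d,k}\le\delta_kz_d$ and $z_d\le1+\delta z_d$. If $z=\lim_dz_d$ is finite, the corresponding relations for words of all lengths are equalities. In that case, words beginning with $k$ contribute $\delta_kz$, and $z=1+\delta z$. Therefore,

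$$z=\frac1{1-\delta}\quad\text{if }\delta<1,\qquad z=\infty\quad\text{if }\delta\ge1.\tag{10}$$

(i) The matrix $A_k=Q_k/(1-\delta_k)-I$ is nonnegative and has row sums $\rho_k$. Let $Z=\sum_wA_w$, where $w$ ranges over reduced words and $A_w$ is the ordered matrix product. Let $Z_k$ be the same sum over words that do not begin with $k$.

By (10), these series converge. The row sums of $Z$ and $Z_k$ are $z$ and $(1-\delta_k)z$, respectively. Separating the words that begin with $k$ gives $Z=(I+A_k)Z_k$. Thus,

$$Q_0=Z/z\qquad\text{and}\qquad W_k=\frac{Z_k}{(1-\delta_k)z}$$

are stochastic, and $Q_0=Q_kW_k$ for every $k$. The empty word gives $Q_0\ge(1-\delta)I$.

For the APOMDP statement, let model $0$ use the common transitions and this test. In unambiguous periods, let it copy the common model. Suppose inductively that $V_{n+1}^+$ is convex. It is also positively homogeneous, and hence subadditive. The identity $Q_0=Q_kW_k$ then gives (2) in period $n$, and (1) shows that $V_n^+$ is convex. Since $V_N^+$ is convex, we obtain a BIWC extension.

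For a belief $b$, let $J=\sum_s(bP^a)_sV_{n+1}^+(e_s)\le1$. In an ambiguous period, subadditivity gives $H_n^+(b,a,k)\le J$, while monotonicity gives $H_n^+(b,a,0)\ge(1-\delta)J$. With $E_n$ as in §A.1, it follows that $E_n\le E_{n+1}+\lambda\delta$. In other periods, $E_n\le E_{n+1}$. The loss is therefore at most $\tau\lambda\delta$.

(ii) Fix $d\ge1$. Define a permutation $g_k$ of the reduced words of length at most $d$ as follows. It deletes the last letter if that letter is $k$. Otherwise, it appends $k$ if the word has length less than $d$, and fixes the word if its length is $d$.

Each $g_k$ is an involution. Let $\Gamma$ be the finite group that they generate, with products acting from left to right. For reduced $w$ of length at most $d$, the product $g_w$ sends the empty word to $w$. These products are therefore distinct.

Use $\Gamma$ as the set of states and observations, and put

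$$Q_k(x,x)=1-\delta_k,\qquad Q_k(x,xg_k)=\delta_k.$$

At $b=(1-\delta_k)e_x+\delta_ke_{xg_k}$, we have $\operatorname{acc}(b,Q_k)=1-\delta_k$. The hypothesis on $Q_0$ gives

$$\sum_o\max\bigl\{(1-\delta_k)Q_0(x,o),\ \delta_kQ_0(xg_k,o)\bigr\}\le1-\delta_k.$$

The first arguments of these maxima already sum to $1-\delta_k$. Hence $Q_0(x,o)\ge\rho_kQ_0(xg_k,o)$ for all $x$ and $o$. Because $g_k$ is an involution, we also have $Q_0(xg_k,o)\ge\rho_kQ_0(x,o)$.

Iterating gives $Q_0(xg_w,o)\ge\rho_wQ_0(x,o)$. Start at a state that maximizes column $o$, and sum over reduced words of length at most $d$:

$$\sum_{x\in\Gamma}Q_0(x,o)\ge z_d\max_xQ_0(x,o).$$

Summing over $o$ shows that $\operatorname{acc}(\mathrm{uniform},Q_0)\le1/z_d$. By (10), this bound tends to $\max\{1-\delta,0\}$ as $d\to\infty$. ∎
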